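# A short moment proof of a corrected central limit theorem for the local dependence estimator in correlation screening

Claude

*Autonomous unpublished manuscript*

**Abstract—**The false alarm rate of correlation screening is governed by a local dependence measure $J$. Sricharan, Hero and Rajaratnam proposed a kernel estimator of $J$ and stated that it is consistent and asymptotically normal. We give a short, self-contained analysis for fixed sample size, bounded marginal densities and continuous pair densities. The bias and variance bounds hold under the original assumptions, with one constant corrected. The normal limit is false as stated: for any fixed $\ell$, it can fail although any $\ell$ of the Z-scores are independent and uniform. We prove it, with the original centering and scale, under a weak dependence condition of all orders, provided that the Z-scores are marginally uniform or that the leading variance term dominates the mean squared error bound. The proof is a single count of multigraphs. It applies at every admissible threshold to Gaussian data whose correlation matrices have bounded absolute row sums and eigenvalues bounded away from zero.

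**Keywords:** Correlation screening, dependence measure, U-statistics, method of moments, CLT.

## I. INTRODUCTION

Suppose that $n$ samples of $p\gg n$ variables are searched for pairs with a large sample correlation. Hero and Rajaratnam [2] showed that the mean number of discoveries is controlled by one functional $J$ of the pairwise densities. Calibrating a screen therefore calls for an estimate of $J$. Sricharan, Hero and Rajaratnam [1] obtain one, $\hat J$, by counting the pairs that exceed a lower threshold. Their main result consists of a bias bound, a variance bound and a central limit theorem (CLT).

This paper gives elementary proofs of the two bounds and of a corrected CLT. **We do not prove the CLT in the generality printed in [1], because it is false there.** We keep its centering and scale and add two hypotheses. One extends the four-variable dependence condition of [1] to all orders. The other makes the bias and the linear part of the estimator negligible, and is not needed when the marginals are uniform. Counterexamples show that neither hypothesis can simply be omitted.

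The argument in [1] shuffles the pair indicators and appeals to a CLT for exchangeable variables (see [3]). For i.i.d. points, normal limits for counts of close pairs are known from Jammalamadaka and Janson [4]. They also follow from Hall's martingale theorem [5], and from the Stein bounds of Döbler and Peccati [6]. Related theorems for U-statistics of mixing data appear in [7], [8].

Our tools have precedents. We use Hoeffding's decomposition [9] and expand moments over multigraphs, as in [4], the closest earlier work. We measure dependence by Lancaster's interactions [10], which are called correlation errors in kinetic theory [11]. The simplification comes from combining these. One monomial then bounds every term of every moment, and two inequalities between integers identify the terms that survive. Dependence requires no blocking or coupling, and sparse and dense thresholds are treated together. The only limit theorem needed is the method of moments.

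Section II fixes the notation. Section III states and proves the theorem. Section IV, which the proof does not use, verifies the hypotheses in standard models and gives the counterexamples. Section V concludes.

## II. PRELIMINARIES

### A. Z-scores and the estimator

Fix $n\ge3$. Centering and normalizing the columns of the $n\times p$ data matrix gives Z-scores $U_1,\dots,U_p$ on the unit sphere $S_{n-2}\subset\mathbb R^{n-1}$. The sample correlations are $U_i^TU_j$. As in [1], the Z-scores may have any joint density, which may change with $p$. All limits are as $p\to\infty$.

Densities and integrals are taken with respect to the uniform probability measure on the sphere. This removes the powers of $|S_{n-2}|$ that appear in [1]. Write $f_I$ for the density of $(U_i)_{i\in I}$, with $f_\emptyset=1$. Write $\|\cdot\|$ for the supremum norm and $\operatorname{avg}$ for an average over distinct indices.

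*Throughout, $f_i\le K$ for a constant $K$, and the pair densities $f_{ij}$ are continuous.* Bounded densities are also assumed in [2]. The letter $C$ denotes constants that do not depend on $p$.

The average pairwise density and the dependence measure are
$$\bar f(u,v)=\operatorname*{avg}_{i,j}\tfrac12\big(f_{ij}(u,v)+f_{ij}(u,-v)\big),\qquad J=\int\bar f(u,u)\,du .$$
For an estimation threshold $\rho_s\in(0,1)$, put
$$b(u,v)=1\{|u^Tv|\ge\rho_s\},\qquad q=\int b(u,v)\,dv .$$
The spherical cap probability $q$ does not depend on $u$. With $b_{ij}=b(U_i,U_j)$ and $m=\binom p2$, the estimator is
$$\hat J=\frac1{mq}\sum_{i<j}b_{ij}.$$

We assume the threshold conditions of [1], which amount to
$$q\to0,\qquad \tau:=p\sqrt q\to\infty ,$$
and call such thresholds *admissible*. In the parametrization of [1], $q\sim\kappa_n/p_s^2$ for a constant $\kappa_n>0$. Thus $\tau\asymp p/p_s$, and the standard error asserted there is
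$$\sigma:=\sqrt{J/(mq)}\sim (p_s/p)\sqrt{2J/\kappa_n}.$$

### B. Dependence coefficients

Let $\nabla M$ be the supremum over $u,v$ of the gradient norm of $v\mapsto\bar f(u,v)$, taken to be infinite if the gradient does not exist. Let
$$\delta_p=\operatorname*{avg}_{i,j,k,l}\|f_{ijkl}-f_{ij}f_{kl}\| .$$
The assumptions in [1] are $\nabla M=O(1)$ and $\delta_p=O(p^{-\alpha})$ for some $\alpha>0$.

Define
$$g_j(u)=\frac1q\int b(u,v)f_j(v)\,dv,\qquad \theta_{ij}=\int g_jf_i=\theta_{ji},\qquad \phi_i=\frac1{p-1}\sum_{j\ne i}g_j .$$
All three take values in $[0,K]$. Put
$$M=\operatorname*{avg}_i\operatorname{Var}\phi_i(U_i)\le K^2 .$$
Like the constant $M$ of [1], this accounts for indicators with a common index. We define it at the finite threshold and through the marginals.

Finally, define the interaction of a set $I$ and its average size by
$$\Delta_I=\sum_{T\subseteq I}(-1)^{|I\setminus T|}f_T\prod_{i\in I\setminus T}f_i,\qquad \delta^{(k)}=\operatorname*{avg}_{|I|=k}\|\Delta_I\| .$$
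Thus $\Delta_\emptyset=1$, $\Delta_i=0$ and $\Delta_{ij}=f_{ij}-f_if_j$. Inclusion–exclusion gives
$$f_I=\sum_{T\subseteq I}\Delta_T\prod_{i\in I\setminus T}f_i. \tag{1}$$
Integrating out $u_j$ and $u_l$ in the definition of $\delta_p$ shows that $\delta^{(2)}\le\delta_p$.

Let $f_i^*$ be the even part of $f_i$. Then $J$ is within $\delta^{(2)}$ of $\operatorname{avg}_{i,j}\int f_i^*f_j^*$. Since $\int(\sum_i f_i^*)^2\ge p^2$ and $\int (f_i^*)^2\le K$,
$$\frac{p-K}{p-1}-\delta^{(2)}\le J\le K+\delta^{(2)}. \tag{2}$$
In particular, $J\asymp1$ and $\sigma\asymp1/\tau$ whenever $\delta^{(2)}\to0$.

## III. ANALYSIS OF THE ESTIMATOR

### A. Main result

**Theorem 1.** *Under the standing assumptions of Section II-A, the following hold.*

*(a) The bias satisfies*
$$|E\hat J-J|\le2\,\nabla M\sqrt{2(1-\rho_s)}.$$

*(b) With $C$ depending only on $K$, the variance satisfies*
$$\operatorname{Var}\hat J\le\frac{E\hat J}{mq}+\frac{4M}p+\Big(1+\frac Cp\Big)\delta_p .$$

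*(c) Suppose that*
$$\delta^{(k)}=o(\tau^{-k/2})\quad\text{for every fixed }k\ge2, \tag{H}$$
*and that one of the following holds:*

- *(i) every $U_i$ is uniform;*
- *(ii) $\nabla M\sqrt{1-\rho_s}=o(\sigma)$ and $M/p+\delta_p=o(\sigma^2)$.*

*Then*
$$\frac{\hat J-J}{(p_s/p)\sqrt{2J/\kappa_n}}\Rightarrow N(0,1).$$

Condition (ii) says that $\sigma^2$, the term used for normalization, dominates the error bound given by (a) and (b). The coefficient $4$ in (b) replaces the $2/3$ printed in [1], and Section IV-B shows that it is attained.

### B. Idea of the proof

Once its linear part is removed, the pair count is a sum of kernels that integrate to zero in each variable. A moment of this sum is a sum over multigraphs. Each vertex contributes a factor $p$, and each edge of a spanning forest contributes a factor $q$. A vertex of degree one makes the term vanish unless it belongs to an interaction, in which case (H) makes the term small. Only disjoint double edges remain, and they give the Gaussian moments.

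### C. Bias

Since $b$ is even in $v$,
$$E\hat J-J=\frac1q\iint b(u,v)\big(\bar f(u,v)-\bar f(u,u)\big)\,dv\,du .$$
If $b(u,v)=1$, then $v$ lies within geodesic distance $\arccos\rho_s\le2\sqrt{2(1-\rho_s)}$ of $u$ or of $-u$. As $\bar f(u,\cdot)$ is even, (a) follows. ∎

### D. Variance

Expand $\operatorname{Var}\sum b_{ij}$ over ordered pairs of indicators. Equal indicators contribute at most $\sum Eb_{ij}=mq\,E\hat J$. For four distinct indices,
$$\operatorname{Cov}(b_{ij},b_{kl})\le q^2\|f_{ijkl}-f_{ij}f_{kl}\|,$$
so these pairs contribute at most $m^2q^2\delta_p$.

For one common index, let $\eta_{ijk}=\|f_{ijk}-f_if_jf_k\|$. Replacing the joint density by the product of its marginals gives
$$E[b_{ij}b_{ik}]\le q^2\big(E[g_j(U_i)g_k(U_i)]+\eta_{ijk}\big),\qquad Eb_{ij}\ge q(\theta_{ij}-\eta_{ijk})_+ ,$$
and likewise for $Eb_{ik}$. Hence
$$\operatorname{Cov}(b_{ij},b_{ik})\le q^2\Big(\operatorname{Cov}\big(g_j(U_i),g_k(U_i)\big)+(1+2K)\eta_{ijk}\Big).$$

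For fixed $i$, the covariances on the right sum over $j\ne k$ to at most $(p-1)^2\operatorname{Var}\phi_i(U_i)$. Also,
$$\eta_{ijk}\le\|f_{ijk}-f_{ij}f_k\|+K\|\Delta_{ij}\|,$$
whose average is at most $(1+K)\delta_p$. Since $p(p-1)^2=4m^2/p$, these pairs contribute at most $(4m^2q^2/p)(M+C\delta_p)$. Dividing the three contributions by $m^2q^2$ proves (b). ∎

### E. Mean squared error

Suppose that $\nabla M=O(1)$ and $\delta_p\to0$. By (a) and (2), the first term in (b) is $(1+o(1))\sigma^2$. Since $1-\rho_s\asymp q^{2/(n-2)}$,
$$E(\hat J-J)^2=O\big(p_s^{-4/(n-2)}+(p_s/p)^2+1/p+\delta_p\big)\to0 .$$
The choice $p_s=p^{(n-2)/n}$ gives $O(p^{-4/n}+1/p+\delta_p)$. These are the consistency statement and the general rate of [1], and they do not require (H).

### F. Asymptotic distribution

We use the method of moments [12, Theorem 30.2]: if every moment of a sequence converges to the corresponding moment of $N(0,1)$, then the sequence converges to $N(0,1)$ in law.

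**Lemma 1.** *Assume (H). For $i<j$, let $h_{ij}$ be kernels satisfying $|h_{ij}|\le C(b+q)$ and*
$$\int h_{ij}(u,v)f_i(u)\,du=\int h_{ij}(u,v)f_j(v)\,dv=0 .$$
*Put*
$$W=\sum_{i<j}h_{ij}(U_i,U_j),\qquad \nu_{ij}=\iint h_{ij}^2f_if_j,\qquad V=\sum_{i<j}\nu_{ij}.$$
*If $\liminf V/\tau^2>0$, then $W/\sqrt V\Rightarrow N(0,1)$.*

*Proof.* Fix $r\ge1$ and expand $EW^r$ over lists of pairs $e_1,\dots,e_r$. Regard a list as a multigraph on the set $I$ of indices that it uses. Let it have $w$ vertices and $c$ components. No vertex is isolated, so
$$w\ge2c. \tag{3}$$
By (1), $EW^r$ is the sum, over all lists and all $T\subseteq I$, of
$$\int h_{e_1}\cdots h_{e_r}\,\Delta_T\prod_{i\in I\setminus T}f_i . \tag{4}$$

Write $k=|T|$. If a vertex outside $T$ has degree one, integrating its variable shows that (4) is zero. Discard these terms. In the others the degrees sum to $2r\ge k+2(w-k)$, so
$$w-r\le k/2. \tag{5}$$

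To bound (4), use $|h_e|\le C(b+q)$ on the $w-c$ edges of a spanning forest. Bound the other kernels and the $f_i$ by constants. Integrating out one leaf at a time shows that (4) is at most $C\|\Delta_T\|q^{w-c}$ in absolute value.

Up to relabeling of the vertices, a list with a marked set $T$ has finitely many possible shapes, their number depending only on $r$. The sum of $\|\Delta_T\|$ over the labelings of one shape is at most $p^w\delta^{(k)}$. That shape therefore contributes at most
$$C\,p^wq^{w-c}\delta^{(k)}=C\,\tau^r\cdot\big(\tau^{w-r}\delta^{(k)}\big)\cdot q^{w/2-c}. \tag{6}$$

The last factor is at most $1$ by (3). If $k\ge1$, the middle factor tends to zero by (5), (H) and $\delta^{(1)}=0$. If $k=0$, then $w\le r$, and (6) is $o(\tau^r)$ unless $w=r=2c$. In that case every component has two vertices and every degree is two. The list then consists of $r/2$ disjoint edges, each occurring twice.

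It follows that $EW^r=o(\tau^r)$ for odd $r$. For even $r$, the positions in the list can be paired in $(r-1)!!$ ways, so
$$EW^r=(r-1)!!\sum_{e_1,\dots,e_{r/2}\ \text{disjoint}}\nu_{e_1}\cdots\nu_{e_{r/2}}+o(\tau^r).$$
Since $\nu_e=O(q)$, dropping the disjointness restriction changes the sum by $O(p^{r-1}q^{r/2})=o(\tau^r)$. Thus $EW^r=(r-1)!!\,V^{r/2}+o(\tau^r)$, and all moments of $W/\sqrt V$ converge to those of $N(0,1)$. ∎

*Proof of Theorem 1(c).* Take
$$h_{ij}(u,v)=b(u,v)-q\big(g_j(u)+g_i(v)-\theta_{ij}\big).$$
These kernels integrate to zero as Lemma 1 requires, and $|h_{ij}-b|\le2Kq$. With $\bar\theta=\operatorname{avg}\theta_{ij}$, summing over pairs gives
$$\hat J=\bar\theta+L+\frac W{mq},\qquad L=\frac2p\sum_i\big(\phi_i(U_i)-E\phi_i(U_i)\big). \tag{7}$$
By (H) and (2), $J\asymp1$ and $\delta^{(2)}=o(\sigma)$.

In case (i), $L=0$, $\bar\theta=1$ and $|J-1|\le\delta^{(2)}$. In case (ii), we use (a) together with
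$$|E\hat J-\bar\theta|\le\delta^{(2)},\qquad EL^2\le\frac{4M}p+4K^2\delta^{(2)} .$$
The second bound holds because $|\operatorname{Cov}(\phi_i(U_i),\phi_j(U_j))|\le K^2\|\Delta_{ij}\|$ for $i\ne j$. In both cases, $\bar\theta-J=o(\sigma)$ and $L/\sigma\to0$ in probability.

Finally, $b^2=b$ and $|h_{ij}-b|\le 2Kq$ give $\nu_{ij}=q\theta_{ij}+O(q^2)$, uniformly in $i,j$. So $V\sim mqJ\asymp\tau^2$. By Lemma 1,
$$\frac{W}{mq\sigma}=\frac W{\sqrt{mqJ}}\Rightarrow N(0,1),$$
and (7) completes the proof. ∎

## IV. EXAMPLES

### A. Locally dependent and Gaussian variables

**Proposition 1.** *Let $d=o(p_s)$. Condition (H) holds in each of the following cases.*

1. *There is a graph on the indices, of maximum degree at most $d$, such that each $U_i$ is independent of the vector of its non-neighbors. For each $k$, the $k$-variable densities are bounded uniformly in the indices and in $p$.*
2. *The rows of the data matrix are i.i.d. Gaussian. Their correlation matrix $\Gamma=(\gamma_{ij})$ has eigenvalues at least a fixed $\epsilon>0$, and $\sum_{j\ne i}|\gamma_{ij}|\le d$ for all $i$.*

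*In case 2 the standing density assumptions and (i) also hold, so the CLT of Theorem 1(c) follows.*

*Proof.* In case 1, let $(\gamma_{ij})$ be the adjacency matrix. In both cases we show that, for $|I|=k$,
$$\|\Delta_I\|\le C_k\sum_F\prod_{e\in F}|\gamma_e| , \tag{8}$$
where $F$ ranges over the forests on $I$ without isolated vertices. This suffices. Such a forest has $a\ge k/2$ edges and $k-a$ components, so its labelings have total weight at most $p^{k-a}d^a$. Hence $\delta^{(k)}=O((d/p)^{k/2})=o(\tau^{-k/2})$.

In case 1, suppose that some $i\in I$ has no neighbor in $I$. The terms $T$ and $T\cup\{i\}$ then cancel in the definition of $\Delta_I$, so $\Delta_I=0$. Otherwise the graph induced on $I$ contains one of the forests $F$, and boundedness gives (8).

In case 2, the Z-scores are the normalized columns of a matrix with $n-1$ independent $N(0,\Gamma)$ rows. Each is therefore uniform. In polar coordinates, $f_I(u)=\Psi(\Gamma_I,u)$, where
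$$\Psi(G,u)=c_{n,k}(\det G)^{-(n-1)/2}\int_{(0,\infty)^I}\exp\Big(-\tfrac12\sum_{i,j}(G^{-1})_{ij}\,y_iy_j\,u_i^Tu_j\Big)\prod_i y_i^{n-2}\,dy .$$
By dominated convergence, $\Psi$ and its derivatives in $G$ are continuous in $(G,u)$ for positive definite $G$. By compactness, they are bounded over correlation matrices with eigenvalues at least $\epsilon$.

For $t\in[0,1]^I$, put $D=\operatorname{diag}(t)$ and $G(t)=D\Gamma_ID+\mathrm{Id}-D^2$. This is such a correlation matrix, and its off-diagonal entries are $t_it_j\gamma_{ij}$. At the corner $t=1_T$ we have $\Psi(G(t),\cdot)=f_T$. Therefore
$$\Delta_I(u)=\int_{[0,1]^I}\Big(\prod_{i\in I}\partial_{t_i}\Big)\Psi(G(t),u)\,dt .$$
In the chain rule, each $\partial_{t_i}$ falls on an entry $t_it_j\gamma_{ij}$. Every term is thus a bounded factor times a product of $\gamma_e$ over edges that cover $I$. Keeping a spanning forest of these edges and using $|\gamma_e|\le1$ gives (8). ∎

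When $d$ is bounded, every admissible threshold is allowed. This includes independent Gaussian variables, a fixed nonsingular correlated block as in the $r$-sparse simulations of [1], and first-order autoregressive correlations with a fixed parameter in $(-1,1)$.

### B. Failure of the CLT when the linear part dominates

Let the $U_i$ be i.i.d. with a smooth, positive, even, nonconstant density $f$, and take $q=p^{-1/2}$. The assumptions of [1] and (H) hold, since $\delta_p=0$ and $\delta^{(k)}=0$ for $k\ge1$.

The functions $\phi_i$ coincide and converge uniformly to $f$, so $M\to M_0=\operatorname{Var}f(U_1)>0$. In (7), $\bar\theta=E\hat J$. The summands of $W$ are orthogonal, so $W/(mq)$ has standard deviation $O(p^{-3/4})$. Lindeberg's theorem, applied to $L$, gives
$$\sqrt p\,(\hat J-E\hat J)\Rightarrow N(0,4M_0),$$
and we also have $p\operatorname{Var}\hat J\to4M_0$.

Thus the coefficient $4$ in Theorem 1(b) is attained. Since $\sigma\asymp p^{-3/4}$, the sequence $(\hat J-J)/\sigma$ is not even tight.

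### C. Failure of the CLT under independence of any fixed order

The next example parallels Pruss's counterexample for sums of tuplewise independent variables [13]. It is a joint law of Z-scores, as the estimation theorem of [1] permits. We do not claim that it arises from i.i.d. data rows.

**Proposition 2.** *Fix $\ell\ge4$ and any admissible thresholds. There are joint densities with values in $[1/2,3/2]$ under which any $\ell$ of the $U_i$ are independent and uniform, but $(\hat J-J)/\sigma$ does not converge to $N(0,1)$.*

Here $J=1$ and $\nabla M=M=\delta_p=0$. Both (i) and (ii) hold, so only (H) is missing.

*Proof.* Split the indices into groups $B_0,\dots,B_\ell$ whose sizes differ by at most one. Let $Z_a$ be the sum of $(b_{ij}-q)/\sqrt{mq}$ over the pairs inside $B_a$. Let $Z_*$ be the same sum over all remaining pairs.

Write $E_0$ for expectation under the i.i.d. uniform law. Under that law, apply Lemma 1 to the kernels $b-q$, multiplied by an arbitrary constant on each of these $\ell+2$ classes of pairs. By the Cramér–Wold device,
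$$(Z_0,\dots,Z_\ell,Z_*)\Rightarrow(G_0,\dots,G_\ell,G_*).$$
The limits are independent centered normal variables whose variances are positive and sum to one.

Put $\psi_a=\frac14(\sin Z_a-E_0\sin Z_a)$, and give the Z-scores the density
$$1+\psi_0\psi_1\cdots\psi_\ell .$$
Any $\ell$ indices miss some group. Integrating out that group removes the product, so their marginal density is $1$.

Now $Z:=(\hat J-J)/\sigma=Z_*+\sum_aZ_a$. Under the new law,
$$Ee^{\mathrm iZ}=E_0e^{\mathrm iZ}+E_0\Big[e^{\mathrm iZ}\prod_a\psi_a\Big]\longrightarrow e^{-1/2}+Ee^{\mathrm iG_*}\prod_{a=0}^\ell\Big(\frac{\mathrm i}4E\sin^2G_a\Big).$$
The last term is nonzero, whereas a standard normal limit would give $e^{-1/2}$. ∎

### D. The exchangeability step

The argument in [1] treats the shuffled indicators as part of an infinite exchangeable sequence. This is impossible even for i.i.d. uniform Z-scores, once $p$ is large. There the indicators are pairwise independent. De Finetti's mixing variable would have to be constant, and all $m$ indicators would equal one with probability $q^m$. But they all equal one whenever every point lies in a fixed cap of angular radius $\frac12\arccos\rho_s$. That event has probability at least $(q/C)^p$, which eventually exceeds $q^m$.

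## V. CONCLUSION

For bounded marginal densities, the bias and variance bounds for $\hat J$ follow from direct calculations under the assumptions of [1], with one constant corrected. Those assumptions do not imply the normal limit. Under (H), together with uniform marginals or a dominant leading variance term, the limit follows from the single estimate (6). In these cases $\hat J/J\to1$ in probability, so $\hat J\pm z\sqrt{\hat J/(mq)}$, with $z$ the usual normal quantile, is an asymptotically valid confidence interval for $J$.
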